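\documentclass{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage[T1]{fontenc}

\newcommand{\pro}{\mathbb{P}}
\newcommand{\pr}[1]{\mathbb{P}\!\left( #1 \right)}
\newcommand{\PP}{\mathsf{PP}}
\newcommand{\GapP}{\mathsf{GapP}}
\newcommand{\A}{\mathfrak{A}}
\newcommand{\X}{\mathfrak{X}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\out}{\mathsf{out}}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}

\begin{document}

\title{Quantifier-Free Bayesian Network Specifications \\
Capture $\PP$, and Six Prefix Classes \\
Do So Without Conditioning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\section{Introduction}

This note determines how much quantification a Bayesian network specification
needs in order to capture the complexity class $\PP$. Cozman \cite{Cozman2016}
showed that the whole of function-free first-order logic with equality is enough,
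when inputs are accepted according to a probability conditioned on auxiliary
predicates. We prove two sharper results.

First, neither quantifiers nor equality are needed: fair coins and a single
quantifier-free definition capture $\PP$ (Theorem \ref{theorem:QF}). Second,
suppose that conditioning on auxiliary predicates is forbidden, so that an input
is accepted when one fixed sentence has probability above $1/2$ given the evidence.
Then a set of quantifier prefixes captures $\PP$ if and only if infinitely many of
its members contain both $\exists$ and $\forall$ {\em after their first letter}
(Theorem \ref{theorem:Prefix}). Thus each of
\[
\forall^*\exists, \quad \exists\exists\forall^*, \quad \forall\exists\forall^*, \quad
\exists^*\forall, \quad \forall\forall\exists^*, \quad \exists\forall\exists^*
\]
captures $\PP$. In contrast, $\exists\forall^*$ and $\forall\exists^*$ cannot even
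tell whether the domain has even size. Neither theorem assumes an ordered domain
or an unproved hypothesis on complexity classes.

Section \ref{section:Background} reviews terminology and earlier work, and
Section \ref{section:Characters} introduces the specifications and a convenient
description of $\PP$. Sections \ref{section:QF} and \ref{section:Prefix} state and
prove the two results.

\section{Background}\label{section:Background}

Our terminology is that of finite model theory \cite{Libkin}. A {\em vocabulary}
is a finite set of predicates, possibly of arity zero. Domains are finite and
non-empty, and $n$ always denotes the size of the domain. A {\em structure} gives
a truth value to every grounding $r(\hat{a})$ of every predicate; an
{\em expansion} of it does the same for further predicates. Once its domain is
ordered, a structure is encoded by writing $n$ in unary and then the truth tables
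of its predicates.

We write $\mathsf{FFFO}$ for function-free first-order logic with equality. The
{\em prefix} of a sentence $\mathsf{Q}_1x_1\dots\mathsf{Q}_kx_k\,\psi$, with $\psi$
quantifier-free, is the word $\mathsf{Q}_1\dots\mathsf{Q}_k$ over
$\{\exists,\forall\}$. Sentences equivalent to one with a prefix in $\forall^*$ are
{\em universal}. We can always insert letters into a prefix, by quantifying over
unused variables.

A function is in $\#\mathsf{P}$ if it counts the accepting paths of a
polynomial-time nondeterministic Turing machine, and in $\GapP$ if it is the
difference of two such functions. We use the following facts, due to Fenner,
Fortnow and Kurtz \cite{FFK}. The class $\GapP$ contains all integer functions
computable in polynomial time, and it is closed under sums, differences and
products. If $h\in\GapP$ and $p$ is a polynomial, then
$x\mapsto\sum_{|y|\leq p(|x|)}h(x,y)$ is in $\GapP$. Every $\GapP$ function is
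bounded in absolute value by $2$ raised to a polynomial. Finally, a language is in
$\PP$ exactly when it has the form $\{x:h(x)>0\}$ with $h\in\GapP$.

We also use the counting version of Fagin's theorem, proved by Saluja,
Subrahmanyam and Thakur \cite{Saluja95}:

\begin{Theorem}\label{theorem:SST}
Let $\sigma$ be a vocabulary and $f\in\#\mathsf{P}$. There is a sentence $\phi$ of
$\mathsf{FFFO}$, over $\sigma$, a binary predicate $<$, and a set $\rho$ of further
predicates, with the following property. For every $\sigma$-structure $\A$ and
every linear order $<$ on its domain, the number of interpretations of $\rho$ that
satisfy $\phi$ is the value of $f$ on the encoding of $\A$ determined by $<$.
\end{Theorem}

(Their formulation also counts values of free variables. Each such variable can be
traded for a unary predicate that is required to be a singleton.)

The results closest to ours are the theorem of Cozman \cite{Cozman2016} and its
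development by Cozman and Mau\'a \cite{CM2019}, who reach classes above $\PP$ by
allowing second-order definitions. They place no restriction on first-order
quantifiers. Kontinen \cite{Kontinen} characterized the counting hierarchy through
second-order majority quantifiers. Eickmeyer and Grohe \cite{EG} introduced a logic
$\mathsf{PFO}$ that is essentially our model without conditioning. When prefixes
are unrestricted it is easy to dispense with conditioning: the auxiliary condition
in \cite{Cozman2016} says that a random relation is a linear order, and one can
answer with a fair coin whenever it is not.

Restricting the prefix is another matter. Theorem \ref{theorem:SST} holds with
prefixes in $\forall^*\exists^*$, but it fails for universal sentences
\cite{Saluja95}. Moreover, a universal sentence grounds to a CNF of bounded width,
and majority questions about those are unexpectedly easy \cite{AW,Tantau}.
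In weighted model counting one can eliminate existential quantifiers with negative
weights \cite{VMD}, and equality with repeated oracle calls \cite{Beame}, but
neither device is available to a fixed Bayesian network specification. Prefix
classifications are known for existential second-order logic on graphs \cite{GKS},
for weighted model counting \cite{KL}, and for hereditary first-order logic
\cite{BG}. These locate the border of tractability, whereas we ask when
{\em every} problem in $\PP$ can be expressed, with no reduction applied to the
input.

\section{Restricted Bayesian network specifications and the complexity class $\PP$}
\label{section:Characters}

We first describe the specifications, and then a form of $\PP$ that is suited to
partial evidence. An input vocabulary $\sigma$ is fixed from now on. We denote by
$N(n)$ its number of groundings, and we call predicates outside $\sigma$
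{\em auxiliary}.

\subsection{Quantifier-free and prenex specifications}

We use the framework of \cite{Cozman2016}. A {\em first-order Bayesian network
specification} is an acyclic directed graph whose nodes are the predicates of
$\sigma$ and some auxiliary predicates. Each root carries a rational probability,
and the root is {\em fair} if this probability is $1/2$. Every other node $s$
carries a {\em definition} $s(\hat{x})\Leftrightarrow\phi(\hat{x})$, where $\phi$ is
a formula of $\mathsf{FFFO}$ over the parents of $s$. Given a domain, the groundings
of the roots are independently true with their respective probabilities, and the
definitions determine all other groundings.

An input is a {\em pair} $(\mathcal{D},\E)$, where $\mathcal{D}$ is a domain and the
{\em evidence} $\E$ gives truth values to some groundings of $\sigma$. It is encoded
like a structure, with two bits per grounding. A $\sigma$-structure $\A$ on
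$\mathcal{D}$ that agrees with $\E$ is a {\em completion} of $\E$, and we write
$\A\supseteq\E$. As in \cite{Cozman2016}, two pairs are {\em isomorphic} if a
bijection between their domains carries the groundings that are true in one exactly
onto the groundings that are true in the other. We return to this convention at the
end of the note.

Some auxiliary predicates are designated as {\em conditioned}, and some as
{\em conditioning}. Let $\mathbf{A}$ and $\mathbf{B}$ be the events that all
groundings of the former, respectively of the latter, are true. A pair is
{\em accepted} when $\pr{\mathbf{A}|\mathbf{B},\E}$ is defined and exceeds $1/2$;
equivalently, when
\[
\Delta(\E) = 2\,\pr{\mathbf{A},\mathbf{B},\E}-\pr{\mathbf{B},\E}
\]
is positive. A family of specifications {\em captures} $\PP$ if the
isomorphism-closed sets of pairs that are accepted by its members are exactly the
isomorphism-closed sets in $\PP$. The theorem of \cite{Cozman2016} says that the
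family $\mathcal{B}(\mathsf{FFFO})$ of all specifications captures $\PP$. We study
the following subfamilies.

\begin{itemize}
\item In $\mathcal{B}(\mathsf{QF})$ all roots are fair, and the only conditioned
predicate is a root of arity zero. There is a single non-root predicate, which is
also the only conditioning predicate. Its definition contains neither quantifiers
nor equality.
\item Let $W$ be a set of prefixes. In $\mathcal{B}(W)$ there are no conditioning
predicates. There is a single non-root predicate $A$, which has arity zero and is
the only conditioned predicate. It is defined by a sentence whose prefix is in $W$.
So a pair is accepted when $\pr{A|\E}>1/2$.
\end{itemize}

For example, take fair roots $\mathsf{edge}$, $\mathsf{side}$ and $\mathsf{coin}$,
and the definition
\[
A \Leftrightarrow \forall x\forall y\,\bigl(\mathsf{coin}\vee
\neg\mathsf{edge}(x,y)\vee(\mathsf{side}(x)\Leftrightarrow\neg\mathsf{side}(y))\bigr).
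\]
Given complete evidence on $\mathsf{edge}$, the probability of $A$ exceeds $1/2$ if
the graph is bipartite and equals $1/2$ otherwise. Here a small nonnegative quantity
is added to $1/2$. Our difficulty will be to add a small quantity of {\em either}
sign.

\subsection{Scores and the complexity class $\PP$}

A {\em score} is a $\GapP$ function $g$ on $\sigma$-structures that takes equal
values on isomorphic structures. We extend any function on structures to evidence by
\[
g(\E)=\sum_{\A\supseteq\E}g(\A).
\]
Say that $g$ {\em represents} a set $\mathcal{S}$ of pairs if $g(\E)>0$ for all
pairs in $\mathcal{S}$ and $g(\E)<0$ for all other pairs. In that case $-g$
represents the complement of $\mathcal{S}$.

\begin{Lemma}\label{lemma:Score}
\begin{enumerate}
\item[(a)] The set of pairs accepted by any specification is represented by a score.
\item[(b)] Every set represented by a score is in $\PP$.
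\item[(c)] Every isomorphism-closed set in $\PP$ is represented by a score.
\end{enumerate}
\end{Lemma}
\begin{proof}
(a) Let $d$ be a common denominator of the root probabilities, and let $M(n)$ be
the number of groundings of roots. A machine can guess a number in $\{1,\dots,d\}$
for each of these groundings, read off its truth value, and evaluate the definitions
in polynomial time. Hence $g_0(\A)=d^{M(n)}\Delta(\A)$ is a score. By additivity of
probability, $g_0(\E)=d^{M(n)}\Delta(\E)$. As $\E$ has between $1$ and $2^{N(n)}$
completions, the score $2^{N(n)+1}g_0-1$ represents the accepted set.

(b) The map $(\mathcal{D},\E)\mapsto g(\E)$ is in $\GapP$.

(c) Take $h\in\GapP$ that is positive exactly on the encodings of members of
$\mathcal{S}$. View a structure $\A$ as complete evidence, and let $h'(\A)$ be the
sum of $2h-1$ over the encodings given by the $n!$ orders of its domain. Then $h'$
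is a score that is positive on structures in $\mathcal{S}$ and negative on all other
structures. Choose an integer polynomial $L$ with $2^{N(n)}|h'(\A)|<2^{L(n)}$ for
all $\A$, and put
\[
g(\A)=2^{L(n)z(\A)}\,h'(\A),
\]
where $z(\A)$ is the number of false groundings. Given $\E$, let $\A_0$ be the
completion that makes all unassigned groundings false. We have
$|g(\A_0)|\geq 2^{L(n)z(\A_0)}$. Every other completion has a smaller value of $z$,
so together they contribute less than $2^{L(n)z(\A_0)}$ in absolute value. Thus
$g(\E)$ has the sign of $h'(\A_0)$. Since $\E$ and $\A_0$ have the same true
groundings, they are isomorphic, and so $g$ represents $\mathcal{S}$.
\end{proof}

To show that a family captures $\PP$, it is therefore enough to show that every set
represented by a score is accepted by a member of the family.

\section{$\mathcal{B}(\mathsf{QF})$ captures $\PP$}\label{section:QF}

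To condition on all groundings of a predicate with a quantifier-free definition is
to condition on a universal sentence. So we must compute scores with universal
sentences. Let $\Psi$ be a sentence whose auxiliary predicates include a predicate
$\out$ of arity zero. Denote by $s_\Psi(\A)$ the number of expansions of $\A$ that
satisfy $\Psi\wedge\out$, minus the number that satisfy $\Psi\wedge\neg\out$.

It is well known that an existential quantifier can be replaced by a sweep along a
successor relation; see for instance \cite{EGG}. A universal sentence can say that
a predicate is contained in the successor relation of an order, but not that it is
all of it. We make the unwanted interpretations cancel, in the spirit of Van den
Broeck, Meert and Darwiche \cite{VMD}. In place of their negative weights we send
the answer along the successor predicate itself, so that a missing link turns the
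answer into a fair coin.

\begin{Lemma}\label{lemma:Wire}
For every score $g$ there is a universal sentence $\Psi$ such that
$s_\Psi(\A)=n!\,g(\A)$ for all $\A$.
\end{Lemma}
\begin{proof}
Write $g=f_1-f_0$ with $f_0,f_1\in\#\mathsf{P}$. Theorem \ref{theorem:SST} gives
sentences $\phi_0,\phi_1$ with disjoint sets $\rho_0,\rho_1$ of further predicates.
Take a new predicate $\mathsf{sign}$ of arity zero. Let $\phi$ say that, for the
truth value $i\in\{0,1\}$ of $\mathsf{sign}$, the sentence $\phi_i$ holds and all
groundings of $\rho_{1-i}$ are false. For each linear order on $\A$, the number of
interpretations that satisfy $\phi\wedge\mathsf{sign}$, minus the number that
satisfy $\phi\wedge\neg\mathsf{sign}$, is $g(\A)$.

Write $\phi$ using only $\neg$, $\wedge$ and $\exists$. Introduce a predicate
$P_\chi(\hat{x})$ for every subformula $\chi(\hat{x})$, and a predicate
$Z_\chi(\hat{x},y)$ whenever $\chi$ has the form $\exists y\,\xi(\hat{x},y)$.
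Introduce also $\mathsf{first}$, $\mathsf{last}$, $\mathsf{next}$, $\mathsf{wire}$
and $\out$. Let $\Psi$ be the conjunction of the universal closures of three groups
of formulas.
\begin{enumerate}
\item The axioms of a strict linear order for $<$, together with
\begin{gather*}
\mathsf{first}(x)\Rightarrow\neg(y<x), \qquad
\mathsf{last}(x)\Rightarrow\neg(x<y), \\
\mathsf{next}(x,y)\Rightarrow\bigl(x<y\wedge\neg(x<z\wedge z<y)\bigr).
\end{gather*}
\item The formula $P_\phi$; the formulas $P_\chi\Leftrightarrow\chi$ for atomic
$\chi$; the formulas $P_{\neg\chi}\Leftrightarrow\neg P_\chi$ and
$P_{\chi\wedge\xi}\Leftrightarrow(P_\chi\wedge P_\xi)$; and, for
$\chi=\exists y\,\xi$,
\begin{align*}
\mathsf{first}(y) &\Rightarrow
 \bigl(Z_\chi(\hat{x},y)\Leftrightarrow P_\xi(\hat{x},y)\bigr), \\
\mathsf{next}(y,y') &\Rightarrow
 \bigl(Z_\chi(\hat{x},y')\Leftrightarrow(Z_\chi(\hat{x},y)\vee P_\xi(\hat{x},y'))\bigr), \\
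\mathsf{last}(y) &\Rightarrow
 \bigl(P_\chi(\hat{x})\Leftrightarrow Z_\chi(\hat{x},y)\bigr).
\end{align*}
\item The formulas
\begin{align*}
\mathsf{first}(x) &\Rightarrow (\mathsf{sign}\Leftrightarrow\mathsf{wire}(x)), \\
\mathsf{next}(x,y) &\Rightarrow (\mathsf{wire}(x)\Leftrightarrow\mathsf{wire}(y)), \\
\mathsf{last}(x) &\Rightarrow (\mathsf{wire}(x)\Leftrightarrow\out).
\end{align*}
\end{enumerate}

Fix an order $a_1<\dots<a_n$. The first group says that the only groundings of
$\mathsf{first}$, $\mathsf{next}$ and $\mathsf{last}$ that may be true are the $n+1$
{\em links}
\[
\mathsf{first}(a_1),\ \mathsf{next}(a_1,a_2),\ \dots,\ \mathsf{next}(a_{n-1},a_n),\
\mathsf{last}(a_n).
\]
The third group says that two neighbors in the sequence
\[
\mathsf{sign},\ \mathsf{wire}(a_1),\ \dots,\ \mathsf{wire}(a_n),\ \out
\]
are equal if the corresponding link is true.

In a model of $\Psi$ where some link is false, flip all entries of this sequence
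that come after the last false link. As $\mathsf{wire}$ and $\out$ occur only in the
third group, the result is again a model. This operation is an involution that
changes $\out$, so these models contribute zero to $s_\Psi(\A)$.

Suppose now that all links are true. By induction on subformulas, the second group
forces $P_\chi$ to agree with $\chi$, and $Z_\chi(\hat{x},y)$ to agree with
$\exists y'{\leq}y\;\xi(\hat{x},y')$. So it has exactly one solution if $\phi$ holds,
and none otherwise. The third group has exactly one solution, and there $\out$
equals $\mathsf{sign}$. Hence each of the $n!$ orders contributes $g(\A)$.
\end{proof}

Next we remove equality. As usual we replace it by a congruence; we then rescale the
score so that the identity outweighs all other congruences.

\begin{Lemma}\label{lemma:Equality}
If $\mathcal{S}$ is represented by a score, then there is a universal sentence
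$\Psi$ without equality such that $s_\Psi$ represents $\mathcal{S}$.
\end{Lemma}
\begin{proof}
Let $g$ represent $\mathcal{S}$. Choose a polynomial $b$ with nonnegative integer
coefficients such that
\[
2^{N(n)}\,n^n\,n!\,|g(\A')|<2^{b(n)}
\]
for all structures $\A'$ with at most $n$ elements. Put $L(n)=b(1)+\dots+b(n)$, and
let $\Psi'$ be given by Lemma \ref{lemma:Wire} for the score $2^{L(n)}g$. To obtain
$\Psi$, replace $=$ in $\Psi'$ by a new binary predicate $\approx$. Then add the
universal axioms saying that $\approx$ is an equivalence relation that is respected
by all other predicates, including those of $\sigma$.

An expansion of $\A$ that satisfies $\Psi$ amounts to a congruence $\pi$ of $\A$
together with an expansion of the quotient $\A/\pi$ that satisfies $\Psi'$. Writing
$|\pi|$ for the number of classes, we get
\[
s_\Psi(\E)=\sum_{\A\supseteq\E}\ \sum_{\pi}\ |\pi|!\;2^{L(|\pi|)}\,g(\A/\pi).
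\]
The terms where $\pi$ is the identity add up to $n!\,2^{L(n)}g(\E)$, and $g(\E)$ is a
nonzero integer. There are at most $2^{N(n)}n^n$ other terms, all with
$|\pi|\leq n-1$. Their sum is smaller in absolute value than
$2^{b(n)+L(n-1)}=2^{L(n)}$. So $s_\Psi(\E)$ has the sign of $g(\E)$.
\end{proof}

This yields our first result:

\begin{Theorem}\label{theorem:QF}
An isomorphism-closed set $\mathcal{S}$ of pairs is in $\PP$ if and only if it is
the set of pairs accepted by a fixed specification in $\mathcal{B}(\mathsf{QF})$.
\end{Theorem}
\begin{proof}
Accepted sets are in $\PP$ by parts (a) and (b) of Lemma \ref{lemma:Score}.
Conversely, if $\mathcal{S}$ is in $\PP$, then it is represented by a score. Take
$\Psi=\forall\hat{x}\,\psi(\hat{x})$ from Lemma \ref{lemma:Equality}. Make all
predicates of $\sigma$ and of $\Psi$ fair roots, let $\out$ be the conditioned
predicate, and add the conditioning predicate
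$B(\hat{x})\Leftrightarrow\psi(\hat{x})$. If the roots have $M(n)$ groundings, then
\[
\Delta(\E)=\pr{\out,\mathbf{B},\E}-\pr{\neg\out,\mathbf{B},\E}=2^{-M(n)}s_\Psi(\E),
\]
and this is positive exactly on $\mathcal{S}$.
\end{proof}

The networks obtained by grounding this specification have just two layers, and the
number of parents of a node is bounded independently of the domain.

\section{When $\mathcal{B}(W)$ captures $\PP$}\label{section:Prefix}

Conditioning allowed us to ignore the interpretations that violate $\Psi$. Without
it we must account for their probability, and the obvious way to recognize them
uses as many existential quantifiers as $\Psi$ has variables. It turns out that one
existential quantifier is enough, provided that it is not the first letter of the
prefix.

Call a prefix {\em mixed} if both $\exists$ and $\forall$ occur in it after its
first letter. Our second result is:

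\begin{Theorem}\label{theorem:Prefix}
For every input vocabulary and every set $W$ of prefixes, $\mathcal{B}(W)$ captures
$\PP$ if and only if $W$ contains infinitely many mixed prefixes. If it does, fair
roots suffice. If it does not, there is a set in $\PP$, depending only on the size
of the domain, with which every specification in $\mathcal{B}(W)$ disagrees on some
complete evidence.
\end{Theorem}

\subsection{Infinitely many mixed prefixes suffice}\label{subsection:Upper}

In this subsection all roots are fair. For a sentence $\phi$, let $[\phi]$ be the
function that maps a $\sigma$-structure $\A$ to the probability that a random
expansion of $\A$ satisfies $\phi$.

Call a sentence {\em slim} if it has an equivalent in each of the three classes
$\forall^*\exists$, $\exists\exists\forall^*$ and $\forall\exists\forall^*$.
Universal sentences are slim, and so is the conjunction of a slim sentence with a
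universal one. If $\phi_1,\phi_2$ are slim and $c$ is a new predicate of arity zero,
then
\begin{equation}\label{equation:Mix}
(c\wedge\phi_1)\vee(\neg c\wedge\phi_2)
\end{equation}
is slim: pad the two prefixes until they agree, and move the case distinction inside
the quantifiers. Sentence (\ref{equation:Mix}) has probability
$([\phi_1]+[\phi_2])/2$.

Let $\mathcal{C}$ be the set of functions $2^d[\phi]$, where $d\geq0$ is an integer
constant and $\phi$ is slim. We can always increase $d$, because
$[c\wedge\phi]=[\phi]/2$. So (\ref{equation:Mix}) shows that $\mathcal{C}$ is closed
under sums. It contains the constants $0$ and $1$. It is also closed under
multiplication by $[\beta]$ for universal $\beta$: rename the auxiliary predicates
of $\beta$ so that they are new, and take the conjunction.

Write $f\preceq f'$ if $f'-f\in\mathcal{C}$. This relation is transitive. Define
\[
\mathcal{G}=\{f : -C\preceq f\preceq C \mbox{ for some positive integer } C\}.
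\]
Then $\mathcal{G}$ is an additive group that contains $1$. If
$0\preceq f\preceq f'$ and $f'\in\mathcal{G}$, then $f\in\mathcal{G}$. The members
of $\mathcal{G}$ are signed quantities that we can add to $1/2$:

\begin{Lemma}\label{lemma:Half}
For every $f\in\mathcal{G}$ there are a slim sentence $\phi$ and a constant
$\varepsilon>0$ such that $[\phi]=1/2+\varepsilon f$.
\end{Lemma}
\begin{proof}
Write $C+f=2^d[\phi_1]$ with $\phi_1$ slim and $2^d>C$. Let $\phi_2$ be a Boolean
combination of $d$ new predicates of arity zero that has exactly $2^d-C$ satisfying
assignments. Then (\ref{equation:Mix}) has probability $1/2+f/2^{d+1}$.
\end{proof}

A {\em scale} is a positive function of $n$ alone that belongs to $\mathcal{G}$ and
equals $[\beta]$ for some universal $\beta$. The group $\mathcal{G}$ is closed under
multiplication by a scale $\kappa$. Indeed, from $\pm f\preceq C$ and
$\kappa\preceq C'$ we obtain $\pm\kappa f\preceq C\kappa\preceq CC'$. In particular,
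a product of scales is a scale.

Put $q=2^{-n}$. A random binary predicate is a strict linear order with probability
$n!\,q^n$. The direct way to say that it is {\em not} one takes three existential
quantifiers. In the next proof a telescoping sum produces the same probability, up
to a factor $q$, with a slim sentence.

\begin{Lemma}\label{lemma:Scales}
The functions $q$, $\ v=(n+1)q$ and $w=n!\,q^{n+1}$ are scales.
\end{Lemma}
\begin{proof}
Let $U,V$ be unary and $R$ be binary. We have $q=[\forall x\,V(x)]$, and
$1-q=[\exists x\,\neg V(x)]$ is in $\mathcal{C}$. So $q$ is a scale.

The universal sentence ``$V$ has at most one element'' has probability $v$. Its
negation is slim, as it is equivalent to each of
\[
\exists x\exists y\,(x\neq y\wedge V(x)\wedge V(y))
\qquad\mbox{and}\qquad
\forall x\exists y\,(x\neq y\wedge V(y)).
\]
So $v$ is a scale.

The function $w$ is the probability of the universal sentence ``$R$ is a strict
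linear order and $\forall x\,V(x)$''. It remains to show that $w\preceq q$. Let
$\alpha$ be the universal sentence saying that $U(x)\wedge R(x,y)$ implies $U(y)$,
and that $R$ restricted to $U$ is a strict linear order. Let $\eta$ say that $U$ is
not the whole domain, and that $V$ is not a singleton $\{a\}$ with $a\notin U$. Then
$\eta$ is slim, as it is equivalent to each of
\begin{gather*}
\forall x\exists y\,\Bigl(\bigl(U(x)\Rightarrow\neg U(y)\bigr)\wedge
 \bigl((\neg U(x)\wedge V(x))\Rightarrow(V(y)\wedge x\neq y)\bigr)\Bigr), \\
\exists x\exists y\forall z\,\Bigl(\neg U(x)\wedge
 \bigl((V(x)\wedge V(y)\wedge x\neq y)\vee(V(z)\Rightarrow U(z))\bigr)\Bigr).
\end{gather*}
(If $V\subseteq U$, all three sentences say that $U$ is not the whole domain.
Otherwise, all three say that $V$ has at least two elements.)

Fix $U$ with $m<n$ elements. The sentence $\alpha$ constrains only the $mn$
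groundings $R(a,b)$ with $a\in U$, and it allows $m!$ assignments to them. So it has
probability $m!\,q^m$. Independently, $\eta$ has probability $1-(n-m)q$. Put
$t_m=q^m\,n!/(n-m)!$, so that $t_{m+1}=t_m(n-m)q$. Then
\[
[\alpha\wedge\eta]
=\sum_{m=0}^{n-1}q\binom{n}{m}\,m!\,q^m\bigl(1-(n-m)q\bigr)
=q\sum_{m=0}^{n-1}(t_m-t_{m+1})
=q-w.
\]
As $\alpha\wedge\eta$ is slim, we have $w\preceq q$.
\end{proof}

We can now subtract the probability of any universal sentence, using the familiar
device of splitting its failure according to the first violated constraint.

\begin{Lemma}\label{lemma:Subtract}
For every universal sentence $\beta$ there is a scale $\kappa$ such that
$\kappa[\beta]\in\mathcal{G}$.
\end{Lemma}
\begin{proof}
Let $\beta=\forall x_1\dots\forall x_k\,\psi(\hat{x})$ with $k\geq1$. Take a new
binary predicate $R$ and new unary predicates $U_1,\dots,U_k$. Let $\beta'$ be the
universal sentence saying that $R$ is a strict linear order, that each $U_i$ has at
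most one element, and that
\[
\forall\hat{x}\,\forall\hat{z}\,\Bigl(\bigwedge_{i=1}^k U_i(x_i)\Rightarrow
\bigl(\neg\psi(\hat{x})\wedge
(\hat{z}<_{\mathrm{lex}}\hat{x}\Rightarrow\psi(\hat{z}))\bigr)\Bigr).
\]
Here $<_{\mathrm{lex}}$ is the lexicographic order on $k$-tuples induced by $R$,
which has a quantifier-free definition.

Fix the order $R$ and the predicates of $\beta$. There are $(n+1)^k-n^k$ admissible
choices of $U_1,\dots,U_k$ in which some $U_i$ is empty, and all of them satisfy
$\beta'$. A choice of $k$ singletons satisfies $\beta'$ exactly when it selects the
first tuple that violates $\psi$. There is one such choice if $\beta$ is false, and
none if $\beta$ is true. Therefore
\[
[\beta']=n!\,q^n\,q^k\bigl((n+1)^k-n^k+1-[\beta]\bigr).
\]
Multiply by $q$. As $q[\beta']\in\mathcal{C}$ and $nq=v-q$, we obtain
\[
0\ \preceq\ wq^k[\beta]\ \preceq\ w\bigl(v^k-(v-q)^k+q^k\bigr).
\]
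The right-hand side is an integer combination of products of scales, so it is in
$\mathcal{G}$. Take $\kappa=wq^k$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theorem:Prefix}, sufficiency]
Let $\mathcal{S}$ be represented by a score, and take $\Psi$ from Lemma
\ref{lemma:Equality}. Apply Lemma \ref{lemma:Subtract} to $\Psi\wedge\out$ and to
$\Psi\wedge\neg\out$, and let $\kappa$ be the product of the two scales. Then
\[
f=\kappa\,\bigl([\Psi\wedge\out]-[\Psi\wedge\neg\out]\bigr)
\]
is in $\mathcal{G}$, and it equals $s_\Psi$ times a positive function of $n$. Lemma
\ref{lemma:Half} gives a slim $\phi$ with $[\phi]=1/2+\varepsilon f$. As the
predicates of $\sigma$ are fair, $\pr{\phi|\E}$ is the average of $[\phi]$ over the
completions of $\E$. So it is above $1/2$ on $\mathcal{S}$, and strictly below $1/2$
outside $\mathcal{S}$. The same holds for the negation of the slim sentence that
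this construction gives for the complement of $\mathcal{S}$. Hence, for some
$k\geq1$, the set $\mathcal{S}$ is accepted with each one of the prefixes
\begin{equation}\label{equation:Six}
\forall^k\exists,\quad \exists\exists\forall^k,\quad \forall\exists\forall^k,\quad
\exists^k\forall,\quad \forall\forall\exists^k,\quad \exists\forall\exists^k.
\end{equation}

Take a mixed prefix in $W$ of length greater than $4k$. After its first letter, one
of the two quantifiers occurs at least $2k$ times. Pick an occurrence of the other
quantifier, also after the first letter. At least $k$ of those $2k$ occurrences lie
on one side of it. Thus one of the words in (\ref{equation:Six}) is a subsequence of
the chosen prefix, and it only remains to insert unused quantifiers.
\end{proof}

For two of the six classes we can also do without equality:

\begin{Theorem}\label{theorem:NoEquality}
Both $\mathcal{B}(\forall^*\exists)$ and $\mathcal{B}(\exists^*\forall)$ capture
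$\PP$ even if all roots are fair and equality is forbidden.
\end{Theorem}
\begin{proof}
Forbid equality in universal sentences, and let ``slim'' now mean equivalent to a
sentence in $\forall^*\exists$ without equality. The closure properties of
$\mathcal{C}$, of $\mathcal{G}$ and of scales still hold, as does Lemma
\ref{lemma:Half}. Lemma \ref{lemma:Equality} gives a sentence without equality. So
the preceding proof applies once Lemma \ref{lemma:Subtract} is established in this
setting.

We use induction on $k$, where $\beta=\forall x_1\dots\forall x_k\,\psi$. If $k=1$,
then $\neg\beta$ is slim and we take $\kappa=1$. Let $k\geq2$. Introduce new
predicates $P_j(x_1,\dots,x_j)$ for $0<j<k$. Let $P_0$ stand for ``false'' and $P_k$
for $\psi$; omitted arguments of $P_j$ are $x_1,\dots,x_j$. Let $\xi$ be the
conjunction of the universal closures of
\[
P_j\Leftrightarrow\forall y\,P_{j+1}(x_1,\dots,x_j,y), \qquad 0\leq j<k.
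\]
These conditions have one solution if $\beta$ is false, and none otherwise. So
$[\xi]=e\,(1-[\beta])$, where $e=2^{-(n+n^2+\dots+n^{k-1})}$.

We claim that $\xi$ is slim. The implications from left to right are universal.
They make the sequence $P_0,\dots,P_{k-1}$ nondecreasing for every
$x_1,\dots,x_{k-1}$. Hence exactly one of the formulas
$\alpha_j=\neg P_j\wedge P_{j+1}$ (for $j<k-1$) and $\alpha_{k-1}=\neg P_{k-1}$
holds. The implications from right to left ask for a witness whenever $P_j$ is
false. If $P_j$ and $\alpha_j$ are both false, then $x_{j+1}$ is already such a
witness. So, given the former implications, the latter are equivalent to
\[
\forall x_1\dots\forall x_{k-1}\exists y\
\bigwedge_{j=0}^{k-1}\bigl(\alpha_j\Rightarrow\neg P_{j+1}(x_1,\dots,x_j,y)\bigr).
\]
This proves the claim, and so $e[\beta]\preceq e$.

Finally, $e$ is the probability of
$\forall x_1\dots\forall x_{k-1}(P_1\wedge\dots\wedge P_{k-1})$. By induction there
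is a scale $\kappa'$ with $\kappa'e\in\mathcal{G}$. Then $\kappa=\kappa'e$ is a
scale, and $0\preceq\kappa[\beta]\preceq\kappa$.
\end{proof}

\subsection{Infinitely many mixed prefixes are necessary}

In this subsection each predicate has an arbitrary fixed probability, and $\pro_n$
is the resulting product distribution on structures with domain $\{1,\dots,n\}$.
The main step is the following result.

\begin{Theorem}\label{theorem:Sign}
If $\phi$ has a prefix in $\exists\forall^*$ or in $\forall\exists^*$, and $\gamma$
is a real number, then the sign of $\pro_n(\phi)-\gamma$ is the same for all
sufficiently large $n$.
\end{Theorem}

We will split $\pro_n(\phi)$ into a linear combination of exponentials and a
nonnegative remainder, and show that the remainder never has the exact order of an
exponential. Until the proof of Theorem \ref{theorem:Sign}, assume that no predicate
has arity zero and that all probabilities lie strictly between $0$ and $1$.

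Let $X$ be a set of elements of a structure, and let $a\notin X$. The {\em type} of
$a$ over $X$ lists the truth values of the groundings whose arguments lie in
$X\cup\{a\}$ and include $a$, with $a$ treated as a placeholder. The {\em color} of
$a$ is its type over the empty set. For fixed $X$, the types of the elements outside
$X$ are identically distributed, and they are independent of each other and of the
substructure on $X$. Write $p(Q)$ for the probability that such a type belongs to a
set $Q$.

A {\em template} $(\X,Q)$ consists of a structure $\X$, with domain $X$, and a
non-empty set $Q$ of types over $X$. An {\em instance} of it is a finite structure
that has $\X$ as an induced substructure, and in which every element outside $X$ has
its type in $Q$. In particular, $\X$ is an instance. The template {\em forces} a
sentence if all its instances satisfy the sentence.

\begin{Lemma}\label{lemma:Rate}
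Let $\theta$ have a prefix in $\exists^*\forall^*$. There is $\lambda\geq0$ such that
$\pro_n(\theta)=o(\mu^n)$ for all $\mu>\lambda$, and such that either $\lambda=0$, or
$\lambda=p(Q)$ for a template $(\X,Q)$ that forces $\theta$.
\end{Lemma}
\begin{proof}
Let $\theta=\exists y_1\dots\exists y_s\forall x_1\dots\forall x_k\,
\psi(\hat{y},\hat{x})$, with $s\geq1$ and $k\geq2$. Up to renaming there are finitely
many templates with $|X|\leq s$. Let $\lambda$ be the largest $p(Q)$ among those
that force $\theta$, or $0$ if none does. Let $K$ bound the number of types over a
set of at most $s$ elements. Fix $0<\delta<1/(2K)$, and let $n$ be large.

Fix a tuple $\hat{a}$ of length $s$, and let $X$ be the set of its entries. Reveal
the substructure $\X$ on $X$ and the types over $X$ of all other elements. Let $Q$
be the set of types that occur at least $\delta n$ times. Then $Q$ is non-empty, and
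at most $K\delta n$ elements outside $X$ have a type that is not in $Q$.

If $(\X,Q)$ forces $\theta$, then $0<p(Q)\leq\lambda$. By a union bound over $Q$ and
over the set of exceptional elements, this happens with probability at most
\[
2^K\,2^{H(K\delta)n}\,\lambda^{n-s-K\delta n},
\]
where $H$ is the binary entropy function.

Suppose instead that $(\X,Q)$ does not force $\theta$. Then
$\forall\hat{x}\,\psi(\hat{a},\hat{x})$ fails in some instance. Keep only $X$ and the
entries of a violating tuple, and add further elements with types in $Q$ if
necessary. We obtain an instance $\mathfrak{Y}$ in which this formula fails, and
which has exactly $k$ elements outside $X$. Let $t_1,\dots,t_k\in Q$ be their types.

By Bertrand's postulate there is a prime $\ell\geq k$ with
$\delta n/(4k)\leq\ell\leq\delta n/k$. In the random structure, choose disjoint sets
$V_1,\dots,V_k$ of size $\ell$ outside $X$, such that all elements of $V_i$ have type
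$t_i$. Identify each $V_i$ with the integers modulo $\ell$. For each pair $(u,u')$ of
residues, consider the tuple whose $i$th entry is $u+iu'\in V_i$. Any two of these
$\ell^2$ tuples share at most one entry.

An unrevealed grounding whose arguments come from $X$ and from one of these tuples
involves at least two entries of the tuple. So different tuples have disjoint sets of
unrevealed groundings. Independently, then, each tuple forms a copy of $\mathfrak{Y}$
over $X$ with probability at least some constant $\epsilon>0$. Thus
$\forall\hat{x}\,\psi(\hat{a},\hat{x})$ has conditional probability at most
$(1-\epsilon)^{\ell^2}$, which is $2^{-\Omega(n^2)}$.

Summing over the $n^s$ tuples $\hat{a}$ gives
$\limsup_n\pro_n(\theta)^{1/n}\leq 2^{H(K\delta)}\lambda^{1-K\delta}$. Now let
$\delta$ tend to zero.
\end{proof}

Let $\phi=\exists y\forall\hat{x}\,\psi(y,\hat{x})$, and let $T$ be a non-empty set
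of colors. Denote by $\phi_T$ the conjunction of $\phi$ with the statement that the
set of colors present is exactly $T$. It can be written with a prefix in
$\exists^*\forall^*$. Call $T$ {\em safe} if every finite structure whose set of
colors is $T$ satisfies $\phi$. The next lemma is where we use that $\phi$ has only
one existential quantifier.

\begin{Lemma}\label{lemma:Excess}
If $T$ is not safe and $(\X,Q)$ forces $\phi_T$, then
$\pro_n(\phi_T)/p(Q)^n\to\infty$.
\end{Lemma}
\begin{proof}
For a color $t$, let $p_t$ be its probability. Let $r_t$ be the probability that an
element has its type over $X$ in $Q$, given that its color is $t$. Put
$\lambda=p(Q)=\sum_t p_tr_t$. As $\X$ is an instance, its set of colors is $T$.

We claim that $r_t<1$ for some $t\in T$. Otherwise $Q$ contains every type whose
color is in $T$. As $T$ is not safe, some structure $\mathfrak{N}$ with set of colors
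$T$ satisfies $\forall y\exists\hat{x}\,\neg\psi$. For each $a\in X$ take a separate
copy of $\mathfrak{N}$, and glue it to $\X$ by identifying $a$ with one element of
the same color. Make all groundings that are not yet determined false. The resulting
structure has all its colors in $T$, so it is an instance. But each of its elements
lies in an induced copy of $\mathfrak{N}$, so it satisfies
$\forall y\exists\hat{x}\,\neg\psi$. This contradicts the assumption that the
template forces $\phi_T$.

Fix $t_0\in T$ with $r_{t_0}<1$. Place $m=\lfloor n/|X|\rfloor$ disjoint copies
$X_1,\dots,X_m$ of the set $X$ in the domain. Let $F_i$ be the event that the random
structure is an instance when $X$ is identified with $X_i$. Each $F_i$ implies
$\phi_T$, and it has probability $c\lambda^{n-|X|}$ for a constant $c>0$.

If $r_{t_0}=0$, these events are pairwise disjoint: for $i\neq j$, the event $F_j$
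puts an element of color $t_0$ in $X_j$, and $F_i$ forbids this. Hence
$\pro_n(\phi_T)\geq mc\lambda^{n-|X|}$.

If $r_{t_0}>0$, put $\nu=\sum_t p_tr_t^2$, so that $0<\nu<\lambda$. For an element
outside $X_i\cup X_j$, the types over $X_i$ and over $X_j$ are independent given the
color. Distinct such elements involve disjoint sets of groundings. Hence
$\pro_n(F_i\cap F_j)\leq\nu^{n-2|X|}$, and Bonferroni's inequality gives
\[
\pro_n(\phi_T)\geq mc\lambda^{n-|X|}-m^2\nu^{n-2|X|}.
\]
In both cases $\pro_n(\phi_T)=\Omega(n\lambda^n)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theorem:Sign}]
By negation, it is enough to treat $\exists\forall^*$. Replace predicates of
probability $0$ or $1$ by truth values, and condition on the predicates of arity
zero. This writes $\pro_n(\phi)$ as a fixed positive combination of probabilities of
$\exists\forall^*$ sentences to which the two lemmas apply. Split each of these
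probabilities according to the set $T$ of colors present. We get
\[
\pro_n(\phi)-\gamma=F(n)+G(n),
\]
where $F$ collects $-\gamma$ and the terms with safe $T$, and $G\geq0$ collects the
other terms.

For safe $T$, the term is a constant multiple of the probability that the set of
colors is $T$. That probability is
$\sum_{T'\subseteq T}(-1)^{|T\setminus T'|}p(T')^n$. So $F$ is a finite linear
combination, with constant coefficients, of functions $\nu^n$ with $\nu>0$. Thus
either $F$ is identically zero, or $F(n)\sim c\nu^n$ for some $c\neq0$ and $\nu>0$.

Apply Lemma \ref{lemma:Rate} to each term of $G$, and let $\lambda$ be the largest
number obtained, or $0$ if there are no terms. Then $G(n)=o(\mu^n)$ for all
$\mu>\lambda$. If $\lambda>0$, Lemma \ref{lemma:Excess} also gives
$G(n)/\lambda^n\to\infty$.

Suppose that $F(n)\sim c\nu^n$. If $\nu>\lambda$, then $F+G$ eventually has the sign
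of $c$. If $\nu\leq\lambda$, then $F+G$ is eventually positive.

Suppose finally that $F$ is identically zero. We have $G(n)>0$ exactly when one of
finitely many $\exists^*\forall^*$ sentences has a model of size $n$. If such a
sentence has $s$ existential quantifiers and a model of size $n>\max(s,1)$, then it
has a model of size $n-1$: delete an element other than the witnesses. So $G(n)$ is
either positive for all large $n$, or zero for all large $n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theorem:Prefix}, necessity]
Suppose that all mixed prefixes in $W$ have length at most $k$, where $k\geq1$. We
first diagonalize against these. A {\em code} is a string that describes a prenex
sentence with at most $k$ quantifiers, together with rational probabilities for its
predicates, written in binary. List all strings as $s_0,s_1,\dots$ in order of
length, and let $i(n)$ be the exponent of $2$ in $n$. Define
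\[
\mathcal{N}=\{n : s_{i(n)} \mbox{ is a code, and its sentence } \phi
\mbox{ has } \pro_n(\phi)\leq1/2\}.
\]
Let $\mathcal{S}$ be the set of pairs whose domain size is in $\mathcal{N}$. It is
isomorphism-closed.

We check that $\mathcal{S}$ is in $\PP$. The string $s=s_{i(n)}$ has length at most
$\log_2 n$. If it is a code, then the truth of its sentence depends only on the
$M\leq|s|\,n^k$ groundings obtained by instantiating its atoms. These can be listed,
and the sentence can be evaluated on an assignment to them, in time bounded by a
polynomial in $n$ that depends only on $k$. Let $d$ be the product of the
denominators in $s$. As in Lemma \ref{lemma:Score}(a), the integer
$1+d^M(1-2\pro_n(\phi))$ is a $\GapP$ function of the input; give it the value $0$
when $s$ is not a code. This function is positive exactly on $\mathcal{S}$.

Every code equals $s_{i(n)}$ for infinitely many $n$. So $\mathcal{N}$ differs in
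infinitely many places from $\{n:\pro_n(\phi)>1/2\}$, for every prenex sentence
$\phi$ with at most $k$ quantifiers and all rational probabilities. Taking $\phi$
valid and then unsatisfiable, we see that $\mathcal{N}$ is neither cofinite nor
finite.

Now take any specification in $\mathcal{B}(W)$. Let $\mathcal{N}'$ be the set of
sizes $n$ at which it accepts the complete evidence that makes all groundings of
$\sigma$ false. If some predicate of $\sigma$ has probability $1$, then
$\mathcal{N}'$ is empty. Otherwise $\mathcal{N}'=\{n:\pro_n(\phi)>1/2\}$, where
$\phi$ is the defining sentence with all atoms over $\sigma$ replaced by ``false''.
If the prefix of $\phi$ is mixed, then it has length at most $k$. If it is not
mixed, then it is a subsequence of a word in $\exists\forall^*$ or in
$\forall\exists^*$, and $\mathcal{N}'$ is finite or cofinite by Theorem
\ref{theorem:Sign}. In every case $\mathcal{N}'\neq\mathcal{N}$.
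\end{proof}

We close with three comments on the scope of these results. First, Theorems
\ref{theorem:QF}, \ref{theorem:Prefix} and \ref{theorem:NoEquality} remain true if
inputs are ordinary structures. The lower bound used only complete evidence. For the
upper bounds, a class of structures extends to an isomorphism-closed set of pairs by
reading unassigned groundings as false.

Second, one might prefer isomorphisms that also distinguish false groundings from
unassigned ones. With that convention not even $\mathcal{B}(\mathsf{FFFO})$ captures
$\PP$. Indeed, $\Delta(\E)$ is the sum of $\Delta$ over the completions of $\E$, so
for non-empty $\sigma$ no specification accepts exactly the pairs with complete
evidence. Still, our restrictions lose nothing, as the constructions started from an
arbitrary score. Whatever the convention, the families $\mathcal{B}(\mathsf{FFFO})$,
$\mathcal{B}(\mathsf{QF})$, and $\mathcal{B}(W)$ with infinitely many mixed prefixes
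all accept the same sets of pairs, namely those represented by scores.

Finally, Theorem \ref{theorem:Prefix} concerns logic with equality, as does
\cite{Cozman2016}. Theorem \ref{theorem:NoEquality} removes equality from two of the
six classes; we do not know whether it can be removed from the other four.

\end{document}
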